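# A Short Proof of Asymptotic Normality for Extreme Conditional Quantile Estimators with Functional Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Cheng and Tong established the asymptotic normality of an extrapolated kernel estimator of extreme conditional quantiles, for independent data with a functional covariate and a tail index of any sign. They assume a von Mises condition, compactly supported kernels, a growing local number of exceedances, negligible biases and a limit on the range of extrapolation. We give a short, self-contained proof of this result and of the four theorems leading to it, with the same rates and covariances. The proof rests on one central limit theorem for bounded summands and on elementary calculus. The original oscillation condition refers to points that are not fully specified. We impose it exactly where the original proof uses it, and show that imposing it only at the true quantiles is not enough.

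**Keywords** Extreme conditional quantile, functional covariate, kernel estimator, Pickands estimator, von Mises condition

**MR(2010) Subject Classification** 62G32

## 1 Introduction

A conditional quantile beyond the range of the local data is usually estimated in two stages. Several intermediate quantiles are estimated by kernel smoothing, and extreme value theory is then used to extrapolate from them. Daouia, Gardes and Girard [3] did this for a finite dimensional covariate and any tail index, using the refined Pickands estimator of [6]. Gardes and Girard [7] treated functional covariates and heavy tails. He, Cheng and Tong [8] covered functional covariates and any tail index. The later papers [1, 2, 4] allow dependent data and are concerned with heavy tails.

The main result of [8] is its Theorem 2.5, with Corollary 2.6 for the extrapolated quantile. The only proof we know is the original one, adapted from [3] and [7]. It starts from seven lemmas, five of which are stated without proof. It studies the numerator and the denominator of the kernel estimator separately, decomposes the smoothing bias, and computes covariances case by case. It then inverts the resulting limit theorem with the help of regular variation.

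In this paper we replace that argument by two short lemmas, both proved in full. Three observations make this possible.

1. An inequality for the estimated survival function, or for the estimated quantile, says that one sum of bounded independent variables is nonpositive. A single lemma thus gives both limit laws, and no limit theorem for the denominator is needed.
2. A smoothed indicator lies between two ordinary indicators, and so does a product of smoothed indicators. This one inequality gives the bias, the variances and the covariances.
3. Under the von Mises condition, the rescaled quantile function converges together with its derivative. No other fact about the tail is needed.

The Pickands-type estimators are then handled by two exact identities and the delta method.

The tools are classical, and our contribution is the shorter route. Reducing a quantile, or the root of a monotone estimating equation, to the sign of a sum is an old device; see [9] and [10, Section 2.3.3]. The derivative computation is the usual one for the von Mises condition [5, Section 1.1]. The extrapolation step follows [5, Theorem 4.3.1], as in [3] and [8], and is included for completeness.

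## 2 Main Results

### 2.1 Notation and Assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$. Put $\bar F(y|u)=\mathbb P(Y>y\,|\,X=u)$. A point $x\in\mathcal F$ is fixed and is dropped from the notation. Thus the law of $Y$ given $X=x$ has survival function $\bar F$, density $f$, right endpoint $y^*\le\infty$ and quantiles $q(\tau)=\inf\{y:\bar F(y)\le\tau\}$.

The bandwidths $h,g>0$ tend to zero as $n\to\infty$. We write $B(x,h)=\{u:d(x,u)\le h\}$ and suppose that $\rho(h)=\mathbb P(X\in B(x,h))>0$. The regularity assumptions are those of [8].

**(F1)** On some interval $(y_0,y^*)$ the density $f$ is positive and differentiable, and $b=\bar F/f$ satisfies $b'(y)\to\gamma\in\mathbb R$ as $y\uparrow y^*$.

**(F2)** The kernel $\mathcal K$ vanishes outside $[0,1]$, and $0<C_1\le\mathcal K\le C_2<\infty$ on $[0,1]$.

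**(F3)** $H$ is the distribution function of a probability density supported on $[-1,1]$.

For $v>0$ and $z\in\mathbb R$, set
$$U_z(v)=\int_1^v u^{z-1}\,du,\qquad U_z'(v)=\frac{\partial U_z(v)}{\partial z}=\int_1^v u^{z-1}\log u\,du .$$
Let $a$ be any positive function such that, for each $t>0$,
$$R(t,\tau):=\frac{q(t\tau)-q(\tau)}{a(q(\tau))}-U_\gamma(1/t)\to0\qquad(\tau\to0).\tag{2.1}$$
Lemma 3.1 shows that $a=b$ is one such function.

Write $\mathcal K_i=\mathcal K(d(x,X_i)/h)$ and $m_j=\mathbb E\,\mathcal K_1^j$. For a sequence $\tau_n\to0$, put
$$\delta_n=(n\tau_nm_1^2/m_2)^{-1/2},\qquad a_n=a(q(\tau_n)),\qquad b_n=b(q(\tau_n))=\frac{\tau_n}{f(q(\tau_n))}.$$
Since (F2) gives $C_1^j\rho(h)\le m_j\le C_2^j\rho(h)$, we have
$$\delta_n^{-2}\asymp n\tau_n\rho(h)\asymp n\tau_nm_2.\tag{2.2}$$
Finally, the oscillation at a point $y<y^*$ is
$$V_n(y)=\sup_{|t-y|\le g}\ \sup_{u\in B(x,h)}\left|\frac{\bar F(t|u)}{\bar F(y)}-1\right|.$$

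### 2.2 Estimation

With $H_i(y)=H((Y_i-y)/g)$, the kernel estimators are
$$\hat{\bar F}_n(y)=\frac{\sum_{i=1}^n\mathcal K_iH_i(y)}{\sum_{i=1}^n\mathcal K_i},\qquad \hat q_n(\tau)=\inf\{y:\hat{\bar F}_n(y)\le\tau\}.$$
Given estimators $\hat\gamma_n$ of $\gamma$ and $\hat a_n$ of $a_n$, a quantile of order $\varphi_n=o(\tau_n)$ is estimated by
$$\tilde q_n(\varphi_n)=\hat q_n(\tau_n)+U_{\hat\gamma_n}(\tau_n/\varphi_n)\,\hat a_n.\tag{2.3}$$

Fix $K\ge3$, $r\in(0,1)$ and real weights $w_1,\dots,w_{K-2}$ with sum one, and put $w_k=0$ for all other $k$. With $\hat q_{n,k}=\hat q_n(r^{k-1}\tau_n)$, the Pickands-type estimators of [3, 8] are
$$\hat\gamma_n^P=\frac1{\log r}\sum_{k=1}^{K-2}w_k\log\frac{\hat q_{n,k}-\hat q_{n,k+1}}{\hat q_{n,k+1}-\hat q_{n,k+2}},\qquad
\hat a_n^P=\frac1{U_{\hat\gamma_n^P}(r)}\sum_{k=1}^{K-2}w_kr^{k\hat\gamma_n^P}(\hat q_{n,k}-\hat q_{n,k+1}).$$
We write $\tilde q_n^P$ for (2.3) with this choice. Where a formula is undefined, the estimator may be given any value. The proofs show that this happens with probability tending to zero.

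### 2.3 Asymptotic Results

The four theorems and the corollary below are numbered as in [8]. Corollary 2.3 of [8], a renormalization of Theorem 2.2 on which nothing else depends, is omitted. In the first two theorems, $K\ge1$ and $0<l_K<\dots<l_1\le1$ are arbitrary.

**Theorem 2.1** *Assume* (F1)–(F3). *Let $y_n\uparrow y^*$, $\tau_n=\bar F(y_n)$ and $y_{n,k}=y_n+a(y_n)\{U_\gamma(1/l_k)+o(1)\}$. If $n\tau_n\rho(h)\to\infty$ and $n\tau_n\rho(h)\max_kV_n^2(y_{n,k})\to0$, then*
$$\left\{\delta_n^{-1}\left(\frac{\hat{\bar F}_n(y_{n,k})}{\bar F(y_{n,k})}-1\right)\right\}_{k\le K}\xrightarrow{d}N\big(0,(l_{j\wedge k}^{-1})_{j,k\le K}\big).$$

For quantiles, the oscillation condition is
$$V_n\big(q(l_k\tau_n)+z\delta_nb_n\big)=o(\delta_n)\quad\text{for each fixed }z\in\mathbb R\text{ and }k\le K.\tag{2.4}$$

**Theorem 2.2** *Assume* (F1)–(F3). *If $\tau_n\to0$, $\delta_n\to0$ and* (2.4) *holds, then*
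$$\left\{\frac{\hat q_n(l_k\tau_n)-q(l_k\tau_n)}{\delta_nb_n}\right\}_{k\le K}\xrightarrow{d}N(0,\Sigma),\qquad \Sigma_{j,k}=(l_jl_k)^{-\gamma}\,l_{j\wedge k}^{-1}.$$

**Remark 2.3** In [8] the oscillation condition reads $\max_kV_n(y_{n,k})=o(\delta_n)$, where the points $y_{n,k}$ contain an unspecified $o(1)$ term. The proof in [8, Section 5.2] uses it at exactly the points in (2.4). So (2.4) asks for nothing beyond what that proof uses, and in particular for no uniformity in $z$. If the condition is imposed only at $z=0$, Theorem 2.2 is false; see Section 3.5.

Put $e=(1,-(\gamma\wedge0),(\gamma\wedge0)^2)^\top$. The conditions for extrapolation are
$$\frac{\varphi_n}{\tau_n}\to0,\qquad \delta_n\log\frac{\tau_n}{\varphi_n}\to0,\qquad \frac{R(\varphi_n/\tau_n,\tau_n)}{\delta_nU_\gamma'(\tau_n/\varphi_n)}\to0.\tag{2.5}$$

**Theorem 2.4** *Assume* (F1), *$\tau_n\to0$ and* (2.5). *If*
$$\vartheta_n:=\delta_n^{-1}\left(\hat\gamma_n-\gamma,\ \frac{\hat a_n}{a_n}-1,\ \frac{\hat q_n(\tau_n)-q(\tau_n)}{a_n}\right)^{\!\top}\xrightarrow{d}\vartheta$$
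*for some random vector $\vartheta$, then*
$$\frac{\tilde q_n(\varphi_n)-q(\varphi_n)}{\delta_na_nU_\gamma'(\tau_n/\varphi_n)}\xrightarrow{d}e^\top\vartheta .$$

The main theorem identifies $\vartheta$ for the Pickands-type estimators.

**Theorem 2.5** *Assume* (F1)–(F3), *and let $l_k=r^{k-1}$. Suppose that $\tau_n\to0$, that $n\tau_n\rho(h)\to\infty$, that* (2.4) *holds, and that $\max_{k\le K}|R(l_k,\tau_n)|=o(\delta_n)$. Then*
$$\delta_n^{-1}\left(\hat\gamma_n^P-\gamma,\ \frac{\hat a_n^P}{a_n}-1,\ \frac{\hat q_n(\tau_n)-q(\tau_n)}{a_n}\right)^{\!\top}\xrightarrow{d}N(0,\mathcal C),\qquad \mathcal C=\frac{A\Sigma A^\top}{U_\gamma(r)^2}.$$
*Here, with $c_0=\log r\sum_kkw_k-U_\gamma'(r)/U_\gamma(r)$, the $3\times K$ matrix $A$ has entries*
$$\begin{aligned}
A_{1,k}&=r^{\gamma k}\{w_k-(1+r^{-\gamma})w_{k-1}+r^{-\gamma}w_{k-2}\}/\log r,\\
A_{2,k}&=c_0A_{1,k}+r^{\gamma k}(w_k-r^{-\gamma}w_{k-1}),\\
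A_{3,k}&=U_\gamma(r)\,\mathbb I\{k=1\}.
\end{aligned}$$

Theorems 2.4 and 2.5 together give the limit law of the extreme quantile estimator.

**Corollary 2.6** *Under the conditions of Theorem* 2.5 *and* (2.5),
$$\frac{\tilde q_n^P(\varphi_n)-q(\varphi_n)}{\delta_na_nU_\gamma'(\tau_n/\varphi_n)}\xrightarrow{d}N(0,e^\top\mathcal Ce).$$

## 3 Proofs

Besides Slutsky's lemma, we use two textbook results.

- *Lindeberg–Feller theorem, bounded case* [11, Proposition 2.27]. For each $n$, let $Z_1,\dots,Z_n$ be i.i.d. random vectors whose norms are bounded by a constant tending to zero. If $n\mathbb EZ_1\to\mu$ and $n\mathbb EZ_1Z_1^\top\to S$, then $\sum_iZ_i\xrightarrow{d}N(\mu,S)$. The second moments need no centering, because $\mathbb EZ_1=O(1/n)$.
- *Delta method* [11, Theorem 3.1]. If $\delta_n\to0$, $\delta_n^{-1}(T_n-\theta)\xrightarrow{d}T$, and $\Psi$ is differentiable at $\theta$, then $\delta_n^{-1}(\Psi(T_n)-\Psi(\theta))\xrightarrow{d}\Psi'(\theta)T$.

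The first lemma is deterministic.

**Lemma 3.1** *Assume* (F1) *and $\tau_n\to0$, and put $Q_n(t)=\{q(t\tau_n)-q(\tau_n)\}/b_n$. Then $Q_n(t)\to U_\gamma(1/t)$ for each $t>0$, and $a_n/b_n\to1$. Moreover, for $l>0$ and $\epsilon_n\to0$,*
$$\bar F\big(q(l\tau_n)+\epsilon_nb_n\big)=\tau_n\{l-l^{1+\gamma}\epsilon_n(1+o(1))\}.\tag{3.1}$$

*Proof* For small $\tau$ we have $\bar F(q(\tau))=\tau$, and hence $-\tau q'(\tau)=b(q(\tau))$. So the function $s\mapsto\log b(q(\exp s))$ has derivative $-b'(q(\exp s))$, which tends to $-\gamma$ as $s\to-\infty$. By the mean value theorem,
$$Q_n'(t)=-\frac{b(q(t\tau_n))}{t\,b(q(\tau_n))}\to-t^{-1-\gamma}$$
uniformly on compact subsets of $(0,\infty)$. Integrating from $1$ to $t$ gives the first claim. Comparing it with (2.1) at $t=1/2$ gives the second.

For large $n$, $Q_n'$ is bounded above by a negative constant on $[l/2,2l]$. Thus the equation $Q_n(t_n)=Q_n(l)+\epsilon_n$ has a solution $t_n\to l$, and the mean value theorem gives $\epsilon_n=-(t_n-l)\,l^{-1-\gamma}(1+o(1))$. The left side of (3.1) equals $\bar F(q(t_n\tau_n))=t_n\tau_n$, so (3.1) follows. □

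The second lemma is the only place where the sample is analyzed. Let $W$ be a standard Brownian motion, so that $\mathbb E\,W(s)W(t)=s\wedge t$.

**Lemma 3.2** *Assume* (F2), (F3), *$\tau_n\to0$ and $\delta_n\to0$. For $k\le K$, let $y_k$ and $\alpha_k$ be nonrandom numbers depending on $n$, and put $p_k=\bar F(y_k)$. Suppose that*
$$\frac{p_k}{\tau_n}\to l_k,\qquad \frac{\alpha_k-p_k}{\tau_n\delta_n}\to t_k\in\mathbb R,\qquad \omega_n:=\max_kV_n(y_k)=o(\delta_n).$$
*Then $\mathbb P(\hat{\bar F}_n(y_k)\le\alpha_k\text{ for all }k)$ and $\mathbb P(\hat q_n(\alpha_k)\le y_k\text{ for all }k)$ both converge to $\mathbb P(W(l_k)\le t_k\text{ for all }k)$.*

*Proof* Put
$$s_n=(n\tau_nm_2)^{1/2}=nm_1\tau_n\delta_n,\qquad Z_{i,k}=\mathcal K_i\{H_i(y_k)-\alpha_k\}/s_n.$$
For large $n$ we have $0<\alpha_k<1$, so $|Z_{i,k}|\le C_2/s_n\to0$ by (2.2). The event that all the $\mathcal K_i$ vanish has probability $(1-\rho(h))^n\to0$. Outside this event $\hat{\bar F}_n$ is continuous and nonincreasing, so
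$$\hat q_n(\alpha_k)\le y_k\iff\hat{\bar F}_n(y_k)\le\alpha_k\iff\sum_{i=1}^nZ_{i,k}\le0.\tag{3.2}$$

By (F3),
$$\mathbb I\{Y_1>y+g\}\le H_1(y)\le\mathbb I\{Y_1>y-g\}.$$
Multiplying two such inequalities shows that $H_1(y_j)H_1(y_k)$ obeys the same bounds with $y=y_j\vee y_k$. On $\{X_1\in B(x,h)\}$, the conditional expectations of both bounds given $X_1$ lie within $\bar F(y)V_n(y)$ of $\bar F(y)$. Hence, uniformly on this event,
$$\mathbb E\{H_1(y_k)|X_1\}=p_k+O(\tau_n\omega_n),\qquad \mathbb E\{H_1(y_j)H_1(y_k)|X_1\}=p_j\wedge p_k+O(\tau_n\omega_n).$$
Since $\mathcal K_1$ vanishes off this event, and $p_k$ and $\alpha_k$ are $O(\tau_n)$, we obtain
$$n\mathbb EZ_{1,k}=\frac{p_k-\alpha_k+O(\tau_n\omega_n)}{\tau_n\delta_n}\to-t_k,\qquad
n\mathbb EZ_{1,j}Z_{1,k}=\frac{p_j\wedge p_k+O(\tau_n\omega_n+\tau_n^2)}{\tau_n}\to l_j\wedge l_k.$$
By the Lindeberg–Feller theorem, $(\sum_iZ_{i,k})_k\xrightarrow{d}(W(l_k)-t_k)_k$. The limit has continuous marginals, so the lemma follows from (3.2). □

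### 3.1 Proof of Theorem 2.1

For large $n$ we have $y_n=q(\tau_n)$. Lemma 3.1 gives $y_{n,k}=q(l_k\tau_n)+o(b_n)$, and then $\bar F(y_{n,k})/\tau_n\to l_k$ by (3.1). Fix $z\in\mathbb R^K$. In view of (2.2), Lemma 3.2 applies with
$$y_k=y_{n,k},\qquad\alpha_k=(1+z_k\delta_n)\bar F(y_{n,k}),\qquad t_k=l_kz_k.$$
It says that the distribution function of the vector in the theorem converges at $z$ to that of $(W(l_k)/l_k)_k$. This Gaussian vector has covariances $l_{j\wedge k}^{-1}$. □

### 3.2 Proof of Theorem 2.2

Fix $z\in\mathbb R^K$. By (2.4), and by (3.1) with $\epsilon_n=z_k\delta_n$, Lemma 3.2 applies with
$$y_k=q(l_k\tau_n)+z_k\delta_nb_n,\qquad\alpha_k=l_k\tau_n,\qquad t_k=l_k^{1+\gamma}z_k.$$
It says that the distribution function of the vector in the theorem converges at $z$ to that of $(l_k^{-1-\gamma}W(l_k))_k$. This Gaussian vector has covariance matrix $\Sigma$. □

### 3.3 Proof of Theorem 2.4

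Put $v=\tau_n/\varphi_n\to\infty$. By the mean value theorem, $U_{\hat\gamma_n}(v)-U_\gamma(v)=(\hat\gamma_n-\gamma)U_\zeta'(v)$ for some $\zeta$ between $\gamma$ and $\hat\gamma_n$. Hence (2.1) and (2.3) give the identity
$$\frac{\tilde q_n(\varphi_n)-q(\varphi_n)}{\delta_na_nU_\gamma'(v)}
=\left(\frac{\hat a_n}{a_n}\,\frac{U_\zeta'(v)}{U_\gamma'(v)},\ \frac{U_\gamma(v)}{U_\gamma'(v)},\ \frac1{U_\gamma'(v)}\right)\vartheta_n-\frac{R(1/v,\tau_n)}{\delta_nU_\gamma'(v)}.$$
The last term tends to zero by (2.5). It remains to show that the row vector tends to $e^\top$ in probability.

Comparing the integrands on $[1,v]$ gives
$$\left|\log\frac{U_\zeta'(v)}{U_\gamma'(v)}\right|\le|\hat\gamma_n-\gamma|\log v=O_{\mathbb P}(\delta_n\log v)=o_{\mathbb P}(1).$$
Also $\hat a_n/a_n=1+O_{\mathbb P}(\delta_n)$, and $\delta_n\to0$ by (2.5). So the first entry tends to $1$.

If $\gamma<0$, then $U_\gamma(v)\to-1/\gamma$ and $U_\gamma'(v)\to1/\gamma^2$, so the other two entries tend to $-\gamma$ and $\gamma^2$. If $\gamma\ge0$, then $U_\gamma'(v)\to\infty$, and l'Hôpital's rule gives $\lim U_\gamma(v)/U_\gamma'(v)=\lim1/\log v=0$. So both entries tend to zero. □

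### 3.4 Proof of Theorem 2.5

By (2.2), Theorem 2.2 and $a_n/b_n\to1$, the variables $\xi_{n,k}=\{\hat q_{n,k}-q(l_k\tau_n)\}/(\delta_na_n)$ converge jointly in distribution to $\xi\sim N(0,\Sigma)$. Consider the normalized spacings
$$D_k=\frac{r^{\gamma k}(\hat q_{n,k}-\hat q_{n,k+1})}{a_nU_\gamma(r)},\qquad 1\le k\le K-1.$$
We have $U_\gamma(1/l_k)-U_\gamma(1/l_{k+1})=r^{-\gamma k}U_\gamma(r)$ and $R(l_k,\tau_n)=o(\delta_n)$. Therefore, jointly in $k$ and with $\xi_{n,1}$,
$$\frac{D_k-1}{\delta_n}=\frac{r^{\gamma k}(\xi_{n,k}-\xi_{n,k+1})}{U_\gamma(r)}+o(1)\xrightarrow{d}\Delta_k:=\frac{r^{\gamma k}(\xi_k-\xi_{k+1})}{U_\gamma(r)}.$$
In particular, all the $D_k$ are positive with probability tending to one. On that event, the definitions in Section 2.2 become the exact identities
$$\hat\gamma_n^P-\gamma=\frac1{\log r}\sum_{k=1}^{K-2}w_k\log\frac{D_k}{D_{k+1}},\qquad
\frac{\hat a_n^P}{a_n}=\frac{U_\gamma(r)}{U_{\hat\gamma_n^P}(r)}\sum_{k=1}^{K-2}w_kr^{k(\hat\gamma_n^P-\gamma)}D_k.$$
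The map $z\mapsto U_z(r)$ is smooth and never zero. So these identities express $(\hat\gamma_n^P-\gamma,\ \hat a_n^P/a_n)$ as a fixed smooth function of $(D_k)$, whose value at $(1,\dots,1)$ is $(0,1)$. By the delta method, the vector in the theorem converges in distribution to
$$\left(\Gamma,\ \ c_0\Gamma+\sum_{k=1}^{K-2}w_k\Delta_k,\ \ \xi_1\right)^{\!\top},\qquad\text{where }\ \Gamma=\frac1{\log r}\sum_{k=1}^{K-2}w_k(\Delta_k-\Delta_{k+1}).$$
Collecting the coefficient of each $\xi_k$ shows that this vector is $A\xi/U_\gamma(r)$, which has law $N(0,\mathcal C)$. □

### 3.5 Proof of the Last Claim in Remark 2.3

This example is not needed for the theorems. Take $\mathcal F=\mathbb R$, $X$ uniform on $[0,1]$, $x=0$, $\mathcal K=\mathbb I_{[0,1]}$, $K=1$ and $l_1=1$. For $y\ge0$, let
$$\bar F(y|0)=\exp(-y),\qquad \bar F(y|u)=G(y):=\exp(-y-\tfrac12\sin y)\quad(u\ne0).$$
Then (F1) holds with $\gamma=0$ and $b_n=1$. Choose $h=n^{-1/2}$, $y_n=2\pi\lfloor(\log n)/(8\pi)\rfloor$, $\tau_n=\exp(-y_n)$ and $g=\delta_n^2$. Then $\tau_n\to0$ and $\delta_n\le n^{-1/8}$.

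The two survival functions agree at $y_n=q(\tau_n)$ and have Lipschitz logarithms. Hence $V_n(y_n)=O(g)=o(\delta_n)$, which is (2.4) at $z=0$.

Since $\mathbb P(X=0)=0$, replacing $\bar F(\cdot|0)$ by $G$ does not change the law of the sample. After this replacement the oscillation is $O(g)$ uniformly in $y$, and
$$G(y_n+z\delta_n)=\tau_n\{1-\tfrac32z\delta_n+o(\delta_n)\}.$$
Lemma 3.2 now gives $\mathbb P(\hat q_n(\tau_n)\le y_n+z\delta_n)\to\mathbb P(W(1)\le3z/2)$ for every $z$. The limiting variance is therefore $4/9$, whereas $\Sigma_{1,1}=1$. □
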